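# Sharp Quadratic Convergence Bounds for the Oblique Rayleigh–Ritz Projection of Definite Pseudo-hermitian Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace eigensolvers for a definite pseudo-hermitian Hamiltonian $H$ extract eigenvalues by an oblique Rayleigh–Ritz projection. Di Napoli, Richefort and Wu bounded the resulting error quadratically, with a constant that depends on the search space and can be arbitrarily large. We determine the exact worst-case relative error in terms of $\kappa=\operatorname{cond}(H)$ and the Euclidean principal angles. Suppose that an invariant subspace and a search space of the same dimension make angles $\theta_1\ge\dots\ge\theta_k$ with $(1+\kappa)\sin^2\theta_1<1$. Then the projection cannot break down, and $|1-\lambda_i/\tilde\lambda_i|\le(1+\kappa)\sin^2\theta_1$. If the target eigenvalues have one sign, the errors $|\log(\tilde\lambda_i/\lambda_i)|$ are weakly majorized by the numbers $-\log(1-(1+\kappa)\sin^2\theta_j)$. No spectral gap is needed, and for the smallest positive eigenvalues the majorization extends to larger search spaces. Bethe–Salpeter Hamiltonians attain these bounds for every $\kappa$ and every admissible list of angles. The restriction on $\theta_1$ cannot be relaxed.

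**Key words.** Pseudo-hermitian matrix, Bethe–Salpeter equation, oblique Rayleigh–Ritz, quadratic convergence, principal angles, majorization

## 1. Introduction

Excitation energies in the Bethe–Salpeter model of optical absorption are eigenvalues of a matrix

$$
H=\begin{bmatrix}A&B\\-\bar B&-\bar A\end{bmatrix}\in\mathbb C^{n\times n},\qquad A=A^*,\quad B=B^T,\quad n=2m. \tag{1.1}
$$

We assume throughout that the problem is definite, that is,

$$
M:=SH\succ0\qquad\text{with}\qquad S:=\begin{bmatrix}I&0\\0&-I\end{bmatrix}. \tag{1.2}
$$

Since $S$ is unitary, $H$ and $M$ have the same spectral condition number, which we call $\kappa$.

Di Napoli, Richefort and Wu [4] extended the Chebyshev filtered eigensolver ChASE to these matrices. Given an orthonormal basis $Q$ of the search space, their Ritz values are the eigenvalues of

$$
G:=(Q^*SQ)^{-1}Q^*SHQ .
$$

Their main convergence result [4, Section 5] reads

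$$
|\lambda-\tilde\lambda|\le\frac{\sqrt\kappa\,\|H-\lambda I\|_2}{|\lambda_{\min}(Q^*SQ)|}\cdot\mathcal O(\sin^2\theta). \tag{1.3}
$$

Here $\theta$ is the angle between the eigenvector and the Ritz vector, and $\lambda_{\min}$ denotes the eigenvalue of least modulus.

The estimate (1.3) has three limitations. Its denominator can approach zero because of directions unrelated to the eigenpair. It takes the accuracy of the Ritz vector as input, whereas the filter controls the accuracy of the search space. It also treats one eigenpair at a time, although thousands of clustered eigenvalues are computed together. This paper removes the three limitations, with optimal constants.

### 1.1. State-of-the-art

For hermitian matrices, Argentati, Knyazev, Paige and Panayotov [1] introduced a priori majorization bounds for the Ritz value errors of an invariant subspace. Knyazev and Argentati [7] proved the sharp bound with the scalar spectral spread for arbitrary invariant subspaces. They also introduced logarithmic majorization bounds for extreme eigenvalues.

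For the linear response problem, which includes the real case of (1.1), Bai and Li [2] established minimization principles and interlacing inequalities. Zhang, Xue and Li [13] bounded Ritz value errors by distances between exact and approximate deflating subspaces, and Teng and Zhong [11] gave majorization versions. These bounds use angles in inner products weighted by the matrices of the problem. For the general form (1.1), the risk of breakdown on $S$-neutral vectors is discussed both in [4] and in the recent LOBPCG method of Shan and Shao [9].

The hermitian theory can be transferred to (1.1), because $H^{-1}=M^{-1}S$ is self-adjoint in the $M$-inner product. Let $\lambda_1\le\dots\le\lambda_k$ be the smallest positive eigenvalues. Let $\theta_1$ and $\theta_1^M$ be the largest Euclidean angle and the largest $M$-angle from their invariant subspace to the search space. Then [7, (2.10)] gives

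$$
0\le1-\frac{\lambda_i}{\tilde\lambda_i}\le\Big(1+\frac{\lambda_i}{\lambda_1}\Big)\sin^2\theta^M_1\le\Big(1+\frac{\lambda_i}{\lambda_1}\Big)\kappa\sin^2\theta_1 . \tag{1.4}
$$

The last constant ranges from $2\kappa$ to $\kappa(1+\kappa)$.

We show that the optimal constant is $1+\kappa$. Our main result, Theorem 5.3, concerns any invariant subspace with positive eigenvalues and a search space of equal dimension with $(1+\kappa)\sin^2\theta_1<1$. It states that, for every index set $\mathcal I$,

$$
\sum_{i\in\mathcal I}\Big|\log\frac{\tilde\lambda_i}{\lambda_i}\Big|\le\sum_{j=1}^{|\mathcal I|}\log\frac1{1-(1+\kappa)\sin^2\theta_j}.
$$

No smaller function of $\kappa$ and the Euclidean angles can replace the right-hand side. Bounds that use other data, such as weighted angles, may still be smaller on particular instances.

Section 2 recalls the projection, and Section 3 derives the properties of $H$ that we need. Section 4 proves a determinant inequality for the projected matrices. The convergence bounds follow in Section 5, and Section 6 constructs Hamiltonians that attain them.

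## 2. The oblique Rayleigh–Ritz procedure

The proofs in Sections 2–5 use only that $H=SM$, where $M\succ0$ and $S=S^*=S^{-1}$ is indefinite. We may therefore change coordinates unitarily, or replace $(H,S)$ by $(-H,-S)$.

Let $\alpha\le\beta$ be the extreme eigenvalues of $M$. The convergence bounds are invariant under positive scaling of $H$, so in Sections 2–5 we normalize $\alpha\beta=1$ and put $\tau:=\alpha+\beta$. The inequality $(M-\alpha I)(\beta I-M)\succeq0$, familiar from the proof of Kantorovich's inequality, gives the first of the relations

$$
M+M^{-1}\preceq\tau I,\qquad \alpha I\preceq M^{\pm1}\preceq\beta I,\qquad \tau/\alpha=1+\kappa . \tag{2.1}
$$

For a subspace $\mathcal Q$ with basis $Q$, let $\eta_1(\mathcal Q)\ge\eta_2(\mathcal Q)\ge\cdots$ be the eigenvalues of $(Q^*MQ)^{-1}Q^*SQ$. The *Ritz values* of $\mathcal Q$ are the reciprocals of the nonzero $\eta_i(\mathcal Q)$. If $Q^*SQ$ is nonsingular, they are the eigenvalues of $G$. Otherwise we say that the projection *breaks down*. By the Courant–Fischer theorem,

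$$
\eta_i(\mathcal Q)=\max_{\substack{\mathcal Y\subset\mathcal Q\\ \dim\mathcal Y=i}}\ \min_{0\ne y\in\mathcal Y}\frac{y^*Sy}{y^*My}. \tag{2.2}
$$

Every invariant subspace $\mathcal V$ of $H$ has an $M$-orthonormal basis of eigenvectors, which extends to such a basis of $\mathbb C^n$. In this basis the Gram matrix of $S$ is $\operatorname{diag}(1/\lambda_i)$. We call $\mathcal V$ *positive* if all its eigenvalues are positive. In that case $S$ is positive definite on $\mathcal V$.

Let $\Pi_{\mathcal Q}$ be the Euclidean orthogonal projector onto $\mathcal Q$. For $k=\dim\mathcal V\le\dim\mathcal Q$, the principal angles $\theta_1\ge\dots\ge\theta_k$ from $\mathcal V$ to $\mathcal Q$ are the angles in $[0,\pi/2]$ whose sines are the singular values of $(I-\Pi_{\mathcal Q})|_{\mathcal V}$. We write

$$
\varepsilon_j:=(1+\kappa)\sin^2\theta_j .
$$

We use three standard facts.

- If the dimensions agree, the angles are symmetric in the two subspaces.
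- Replacing $\mathcal V$ by a subspace of $\mathcal V$ does not increase the $j$th angle.
- If $\theta_1<\pi/2$, then $\Pi_{\mathcal Q}\mathcal V$ has dimension $k$ and makes the angles $\theta_1,\dots,\theta_k$ with $\mathcal V$.

## 3. Properties of definite pseudo-hermitian Hamiltonians

Fix a positive invariant subspace $\mathcal V$ of dimension $k$, and choose orthonormal coordinates in which $\mathcal V=\mathbb C^k\oplus0$. The first lemma block-diagonalizes $M$ and $S$ together and bounds the blocks of $S$ by those of $M$. We write $|C|=(C^2)^{1/2}$ for hermitian $C$.

**Lemma 3.1.** *There are hermitian matrices $M_1,M_2,S_1\succ0$ and $S_2$, and a matrix $F$, such that*

$$
M=L\begin{bmatrix}M_1&0\\0&M_2\end{bmatrix}L^*,\qquad S=L\begin{bmatrix}S_1&0\\0&S_2\end{bmatrix}L^*,\qquad L=\begin{bmatrix}I&0\\F&I\end{bmatrix}. \tag{3.1}
$$

*Put $P_1:=M_1^{-1}$ and $P_2:=M_2$. Then $\tau I-P_i\succ0$, and the matrices $\Gamma_i:=P_i^{1/2}(\tau I-P_i)^{1/2}$ satisfy*

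$$
S_1^{-1}\preceq\Gamma_1,\qquad |S_2|\preceq\Gamma_2 . \tag{3.2}
$$

*Proof.* Let $V=\begin{bmatrix}I\\0\end{bmatrix}$ and $V_\perp=\begin{bmatrix}0\\I\end{bmatrix}$. Put $M_1=V^*MV\succ0$ and $S_1=V^*SV\succ0$. Invariance gives $MV=SVH_1$ for some $H_1$, and then $M_1=S_1H_1$. Hence

$$
MVM_1^{-1}=SVS_1^{-1}=:\begin{bmatrix}I\\F\end{bmatrix}.
$$

Block elimination gives (3.1), where $M_2$ and $S_2$ are the Schur complements. Inverting (3.1) and using $S^{-1}=S$, we also get

$$
M^{-1}V_\perp M_2=SV_\perp S_2=\begin{bmatrix}-F^*\\I\end{bmatrix}.
$$

Now take Gram matrices in these two identities. By (2.1), $M^2\preceq\tau M-I$ and $M^{-2}\preceq\tau M^{-1}-I$. Since $V_\perp^*M^{-1}V_\perp=M_2^{-1}$, we obtain

$$
\begin{aligned}
S_1^{-2}&=M_1^{-1}V^*M^2VM_1^{-1}\preceq\tau M_1^{-1}-M_1^{-2}=P_1(\tau I-P_1),\\
S_2^{2}&=M_2V_\perp^*M^{-2}V_\perp M_2\preceq\tau M_2-M_2^2=P_2(\tau I-P_2).
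\end{aligned}
$$

The left-hand sides are positive definite, so $\tau I-P_i\succ0$. The square root is operator monotone [3, Chapter V], and (3.2) follows. ∎

The second lemma is needed only when eigenvalues of both signs are targeted. Let $HU=U\Lambda$ be an eigendecomposition with $U^*MU=I$, so that $U^*SU=\Lambda^{-1}$. Define

$$
W:=U^{-*}|\Lambda|^{-1}U^{-1}.
$$

The first assertion below is a form of the bound of Slapničar and Veselić [10] on hyperbolic eigenvector matrices.

**Lemma 3.2.** *We have $\alpha I\preceq W\preceq\beta I$ and $0\preceq W\pm S\preceq\tau I$.*

*Proof.* From $M^{-1}=UU^*$ and $S=U^{-*}\Lambda^{-1}U^{-1}=U\Lambda U^*$ we get

$$
WM^{-1}W=SM^{-1}S,\qquad SWS=W^{-1}.
$$

The first identity and (2.1) give $\alpha W^2\preceq\beta I$, so $W\preceq\beta I$. The second then gives $W\succeq\alpha I$. Consequently $W+W^{-1}\preceq\tau I$.

Next, $U^*(W\pm S)U=|\Lambda|^{-1}\pm\Lambda^{-1}\succeq0$. It follows that $W^{-1}\mp S=S(W\mp S)S\succeq0$, and so $W\pm S\preceq W+W^{-1}\preceq\tau I$. ∎

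## 4. Determinants of the projected matrices

We use Hua's inequality [6] (see also [8]). If $R_1$ and $R_2$ have the same size and spectral norm less than one, then

$$
|\det(I-R_1^*R_2)|^2\ge\det(I-R_1^*R_1)\det(I-R_2^*R_2). \tag{4.1}
$$

The rectangular case follows from the square case by padding with zeros.

The next lemma is the central estimate. It bounds the changes in the two projected matrices jointly. To do so, it measures the angles twice: once on the search space, using $M$, and once on its orthogonal complement, using $M^{-1}$.

**Lemma 4.1.** *In the setting of Lemma 3.1, let $\mathcal X$ be a $k$-dimensional subspace whose angles with $\mathcal V$ satisfy $\varepsilon_1<1$. Then $\mathcal X$ has a basis $X=L^{-*}\begin{bmatrix}I\\T\end{bmatrix}$, for which*

$$
X^*MX=M_1+T^*M_2T,\qquad X^*SX=S_1+T^*S_2T. \tag{4.2}
$$

*Moreover, $S_1-T^*|S_2|T\succ0$ and*

$$
\frac{\det(M_1+T^*M_2T)}{\det M_1}\cdot\frac{\det S_1}{\det(S_1-T^*|S_2|T)}\le\prod_{j=1}^k\frac1{1-\varepsilon_j}. \tag{4.3}
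$$

*Proof.* *(i) The basis.* Write $y\in\mathcal X$ as

$$
y=L^{-*}\begin{bmatrix}z\\e\end{bmatrix}=\begin{bmatrix}z-F^*e\\e\end{bmatrix}.
$$

The distance from $y$ to $\mathcal V$ is $\|e\|_2$. By (2.1),

$$
\tau\|e\|_2^2\le\tau\sin^2\theta_1\,\|y\|_2^2\le\varepsilon_1\,y^*My\le z^*M_1z+e^*M_2e .
$$

Since $\tau I-M_2\succ0$, the condition $z=0$ forces $e=0$. Thus $y\mapsto z$ is a bijection from $\mathcal X$ onto $\mathbb C^k$, and $e=Tz$ for some matrix $T$. Equation (4.2) follows from (3.1).

For the rest of the proof, put

$$
\begin{gathered}
q:=\prod_{j=1}^k(1-\varepsilon_j),\qquad \Delta:=\det(I+P_1T^*P_2T),\\
R_1:=(\tau I-P_2)^{1/2}TP_1^{1/2},\qquad R_2:=P_2^{1/2}T(\tau I-P_1)^{1/2}.
\end{gathered}
$$

*(ii) The search space.* The eigenvalues of $(X^*X)^{-1}T^*T$ are the $\sin^2\theta_j$. Since $X^*MX\succeq\alpha X^*X$, the $j$th largest eigenvalue of $\tau(X^*MX)^{-1}T^*T$ is at most $\varepsilon_j<1$. Therefore

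$$
X^*MX-\tau T^*T=M_1^{1/2}(I-R_1^*R_1)M_1^{1/2}
$$

is positive definite, with determinant at least $q\det(X^*MX)=q\Delta\det M_1$. Hence

$$
\|R_1\|_2<1,\qquad\det(I-R_1^*R_1)\ge q\Delta. \tag{4.4}
$$

*(iii) Its orthogonal complement.* The matrix $Y:=L\begin{bmatrix}-T^*\\I\end{bmatrix}$ has rank $n-k$ and satisfies $Y^*X=0$. It is thus a basis of $\mathcal X^\perp$. Its upper block is $-T^*$, so $Y^*\Pi_{\mathcal V}Y=TT^*$. The nonzero eigenvalues of $(Y^*Y)^{-1}TT^*$ are therefore the squared nonzero singular values of $\Pi_{\mathcal V}(I-\Pi_{\mathcal X})$. These are the nonzero $\sin^2\theta_j$.

By (3.1) and (2.1),

$$
Y^*M^{-1}Y=P_2^{-1}+TP_1T^*\succeq\alpha Y^*Y,
$$

and the determinant of $Y^*M^{-1}Y$ is $\Delta/\det P_2$. Apply the argument of step (ii) to

$$
Y^*M^{-1}Y-\tau TT^*=P_2^{-1/2}(I-R_2R_2^*)P_2^{-1/2}.
$$

It gives

$$
\|R_2\|_2<1,\qquad\det(I-R_2^*R_2)=\det(I-R_2R_2^*)\ge q\Delta. \tag{4.5}
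$$

*(iv) Combination.* The matrix

$$
R_1^*R_2=P_1^{1/2}\,T^*\Gamma_2T\,(\tau I-P_1)^{1/2}
$$

has norm less than one and is similar to $\Gamma_1T^*\Gamma_2T$. Its eigenvalues therefore lie in $[0,1)$. By (3.2) and Courant–Fischer, they dominate the ordered eigenvalues of $S_1^{-1}T^*|S_2|T$. Thus $S_1-T^*|S_2|T\succ0$, and (4.1), (4.4) and (4.5) yield

$$
\det(I-S_1^{-1}T^*|S_2|T)\ge\det(I-R_1^*R_2)\ge q\Delta .
$$

This is (4.3). ∎

To pass from determinants to arbitrary sets of eigenvalues, we use a version of Wielandt's minimax principle [12] for matrix pairs. We include its short proof.

**Lemma 4.2.** *Let $M_a,S_a,M_b,S_b$ be positive definite of order $k$. Let $a_1\le\dots\le a_k$ and $b_1\le\dots\le b_k$ be the eigenvalues of $S_a^{-1}M_a$ and $S_b^{-1}M_b$. For every nonempty $\mathcal I\subset\{1,\dots,k\}$ there is a full-rank $Z\in\mathbb C^{k\times|\mathcal I|}$ with*

$$
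\frac{\det Z^*M_aZ}{\det Z^*S_aZ}\le\prod_{i\in\mathcal I}a_i,\qquad\frac{\det Z^*M_bZ}{\det Z^*S_bZ}\ge\prod_{i\in\mathcal I}b_i .
$$

*Proof.* Let $f_i$ and $g_i$ be corresponding eigenvectors, orthonormal for $S_a$ and $S_b$ respectively. Assume first that all the matrices $[f_1,\dots,f_{i-1},g_i,\dots,g_k]$ are nonsingular. By a dimension count, we can choose

$$
0\ne z_i\in\operatorname{span}(f_1,\dots,f_i)\cap\operatorname{span}(g_i,\dots,g_k).
$$

Then $z_i\notin\operatorname{span}(f_1,\dots,f_{i-1})$, so the $z_i$ are independent. For $\mathcal I=\{i_1<\dots<i_r\}$, take $Z=[z_{i_1},\dots,z_{i_r}]$.

By Courant–Fischer, the first $j$ columns of $Z$ show that the $j$th smallest eigenvalue of the first compressed pair is at most $a_{i_j}$. The last $r-j+1$ columns show that the $j$th smallest eigenvalue of the second compressed pair is at least $b_{i_j}$. Multiplying over $j$ proves the claim.

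In general, replace each $g_i$ by $g_i+tf_i$. The determinants in the assumption become polynomials in $t$ with leading coefficient $\det[f_1,\dots,f_k]\ne0$, so they are nonzero for small $t\ne0$. The pair with these normalized eigenvectors and the same eigenvalues $b_i$ tends to $(M_b,S_b)$ as $t\to0$. The quotients depend only on the range of $Z$. We may therefore take $Z$ with orthonormal columns and pass to a convergent subsequence. ∎

## 5. Sharp quadratic convergence of the oblique Rayleigh–Ritz

### 5.1. A single Ritz pair

We begin in the setting of (1.3), where no restriction on the angle is needed.

**Theorem 5.1.** *Let $(\lambda,v)$ be an eigenpair of $H$, let $(\tilde\lambda,x)$ be a Ritz pair from any search space, and let $\theta$ be the angle between $v$ and $x$. Then*

$$
-(\kappa-1)\sin^2\theta\le1-\frac\lambda{\tilde\lambda}\le(\kappa+1)\sin^2\theta. \tag{5.1}
$$

*Proof.* We may assume that $\lambda>0$ and that $x=\cos\theta\,v+\sin\theta\,e$, with $v,e$ orthonormal. The hermitian matrix $N:=M-\lambda S$ annihilates $v$, and $x^*Mx=\tilde\lambda\,x^*Sx$. With $\nu:=e^*Ne$, this gives the usual error identity for a two-sided Rayleigh quotient (cf. [4, 5]):

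$$
1-\frac\lambda{\tilde\lambda}=\frac{x^*Nx}{x^*Mx}=\frac{\nu\sin^2\theta}{x^*Mx}. \tag{5.2}
$$

Let $a\le b$ be the eigenvalues of $C:=[v,e]^*M[v,e]$. They lie in $[\alpha,\beta]$, and $x^*Mx\ge a$. Since $\lambda\le\|H\|_2=\beta$,

$$
-\nu\le\lambda-a\le(\kappa-1)a .
$$

This proves the lower bound.

For the upper bound, put $p:=v^*Mv$. By (2.1),

$$
\lambda^2=\|Mv\|_2^2\le\tau p-1,\qquad\text{so}\qquad\tau(p+\lambda)\ge(\lambda+\alpha)(\lambda+\beta). \tag{5.3}
$$

The matrix $M+\lambda I-N=\lambda(I+S)$ is positive semidefinite. So is its compression $C+\lambda I-\operatorname{diag}(0,\nu)$, whose determinant is $(a+\lambda)(b+\lambda)-\nu(p+\lambda)$. Therefore

$$
\nu\le\frac{(a+\lambda)(b+\lambda)}{p+\lambda}\le\tau\,\frac{a+\lambda}{\alpha+\lambda}\le\frac{\tau a}\alpha=(1+\kappa)a .
$$

Inserting this in (5.2) completes the proof. ∎

**Remark 5.2 (absolute error).** For eigenvalues of large modulus, an absolute bound can be more useful than (5.1). Let $\theta_*:=\arctan\kappa^{-1/2}$, so that $(1+\kappa)\sin^2\theta_*=1$. If $\theta<\theta_*$, then

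$$
|\lambda-\tilde\lambda|\le\frac{\|H-\lambda I\|_2}{\sin(2\theta_*-2\theta)}\,\sin^2\theta .
$$

Indeed, for $\lambda>0$, (5.3) gives $v^*Sv=p/\lambda\ge2/\tau=\sin2\theta_*$. A unit vector $y$ at angle $\psi$ from $\ker(S-I)$ has $y^*Sy=\cos2\psi$. The triangle inequality for angles then gives $x^*Sx\ge\sin(2\theta_*-2\theta)$. It remains to use $\tilde\lambda-\lambda=\nu\sin^2\theta/x^*Sx$ and $|\nu|\le\|H-\lambda I\|_2$.

As $\theta\to0$, the constant tends to $\frac12(\kappa^{1/2}+\kappa^{-1/2})\|H-\lambda I\|_2$. This limit does not exceed the numerator in (1.3), while the denominator in (1.3) is at most one.

### 5.2. Positive invariant subspaces

We now prove the main result. The target eigenvalues may be interior, multiple, or interlaced with the rest of the spectrum.

**Theorem 5.3.** *Let $\mathcal V$ be an invariant subspace of $H$ with eigenvalues $0<\lambda_1\le\dots\le\lambda_k$. Let $\mathcal X$ be a $k$-dimensional subspace whose principal angles with $\mathcal V$ satisfy $(1+\kappa)\sin^2\theta_1<1$. Then $\mathcal X$ has $k$ positive Ritz values $\tilde\lambda_1\le\dots\le\tilde\lambda_k$, and for every $\mathcal I\subset\{1,\dots,k\}$,*

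$$
\sum_{i\in\mathcal I}\Big|\log\frac{\tilde\lambda_i}{\lambda_i}\Big|\le\sum_{j=1}^{|\mathcal I|}\log\frac1{1-(1+\kappa)\sin^2\theta_j}. \tag{5.4}
$$

*Proof.* Take $X$ and $T$ from Lemma 4.1, and put $\tilde M=X^*MX$ and $\tilde S=X^*SX$. Then $\tilde S\succeq S_1-T^*|S_2|T\succ0$, so there are $k$ positive Ritz values. The $\lambda_i$ are the eigenvalues of $S_1^{-1}M_1$, and the $\tilde\lambda_i$ are those of $\tilde S^{-1}\tilde M$.

*(i) Selecting the indices.* Let $\mathcal I_+=\{i\in\mathcal I:\tilde\lambda_i\ge\lambda_i\}$ and $\mathcal I_-=\mathcal I\setminus\mathcal I_+$. For a full-rank matrix $Z$, define

$$
\Phi(Z):=\frac{\det Z^*\tilde MZ}{\det Z^*M_1Z}\cdot\frac{\det Z^*S_1Z}{\det Z^*\tilde SZ}.
$$

Apply Lemma 4.2 twice, exchanging the two pairs the second time. We obtain matrices $Z_\pm$ with $|\mathcal I_\pm|$ columns such that

$$
\prod_{i\in\mathcal I_+}\frac{\tilde\lambda_i}{\lambda_i}\le\Phi(Z_+),\qquad\prod_{i\in\mathcal I_-}\frac{\lambda_i}{\tilde\lambda_i}\le\frac1{\Phi(Z_-)}. \tag{5.5}
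$$

Empty products and determinants equal one. Let $\mathcal Z=\operatorname{range}[Z_+,Z_-]$ and $d=\dim\mathcal Z\le|\mathcal I|$.

*(ii) Removing all but $d$ angles.* Define

$$
\mathcal Y:=X\mathcal Z,\qquad \mathcal X':=\mathcal Y\oplus(\mathcal V\cap\mathcal Y^\perp).
$$

Since $\theta_1<\pi/2$, the projector $\Pi_{\mathcal V}$ is injective on $\mathcal Y$. The space $\mathcal V\cap\mathcal Y^\perp$ is the orthogonal complement of $\Pi_{\mathcal V}\mathcal Y$ in $\mathcal V$, so it has dimension $k-d$. Hence $\dim\mathcal X'=k$.

The sum defining $\mathcal X'$ is orthogonal, and $I-\Pi_{\mathcal V}$ vanishes on the second summand. As $\mathcal Y\subset\mathcal X$, the angles between $\mathcal X'$ and $\mathcal V$ satisfy $\theta'_j\le\theta_j$ for $j\le d$ and $\theta_j'=0$ for $j>d$.

Lemma 4.1 therefore applies to $\mathcal X'$ and gives a matrix $T'$. For $z\in\mathcal Z$, the vector $Xz=L^{-*}\begin{bmatrix}z\\Tz\end{bmatrix}$ belongs to $\mathcal X'$, so $T'z=Tz$.

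Write $S_2=S_2^+-S_2^-$ with $S_2^\pm=(|S_2|\pm S_2)/2$, and put

$$
E_0:=T'^*M_2T',\qquad E_\pm:=T'^*S_2^\pm T'.
$$

These matrices are positive semidefinite. Lemma 4.1 gives $S_1-E_+-E_-\succ0$ and

$$
\frac{\det(M_1+E_0)}{\det M_1}\cdot\frac{\det S_1}{\det(S_1-E_+-E_-)}\le\prod_{j=1}^{|\mathcal I|}\frac1{1-\varepsilon_j}. \tag{5.6}
$$

Because $T'=T$ on $\mathcal Z$, we may replace $\tilde M$ by $M_1+E_0$ and $\tilde S$ by $S_1+E_+-E_-$ in $\Phi(Z_\pm)$.

*(iii) Comparing determinants.* For $P\succ0$, $E\succeq0$ and full-rank $Z$,

$$
\frac{\det Z^*(P+E)Z}{\det Z^*PZ}\le\frac{\det(P+E)}{\det P}=\det(I+E^{1/2}P^{-1}E^{1/2}). \tag{5.7}
$$

This follows from interlacing, since all eigenvalues of $P^{-1}(P+E)$ are at least one. The right-hand side of (5.7) is nonincreasing in $P$.

Dropping $E_+$ from $\Phi(Z_+)$ and applying (5.7) twice gives

$$
\Phi(Z_+)\le\frac{\det(M_1+E_0)}{\det M_1}\cdot\frac{\det S_1}{\det(S_1-E_-)}.
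$$

Dropping $E_0$ and $E_-$ from $1/\Phi(Z_-)$ gives

$$
\frac1{\Phi(Z_-)}\le\frac{\det(S_1+E_+)}{\det S_1}\le\frac{\det(S_1-E_-)}{\det(S_1-E_+-E_-)}.
$$

The product of these two upper bounds is the left-hand side of (5.6). Together with (5.5), this proves (5.4). ∎

Negative invariant subspaces are covered by changing the signs of $H$ and $S$. One may also take for $\mathcal X$ the span of $k$ independent Ritz vectors of a larger search space, since this span has the corresponding $k$ Ritz values. Theorem 5.3 is then the block counterpart of (1.3).

### 5.3. The search spaces of ChASE

The search space in [4] is larger than the target subspace, and it is kept $S$-orthogonal to the locked vectors. The next corollary covers this situation when the locked eigenvectors are exact. It requires only the angles to the search space. The reduction to equal dimensions is the one used in [7, Theorem 2.4].

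**Corollary 5.4.** *Let $v_1,\dots,v_m$ be $M$-orthonormal eigenvectors for the positive eigenvalues of $H$, in increasing order. For some $\ell\ge0$, let $\mathcal V=\operatorname{span}(v_{\ell+1},\dots,v_{\ell+k})$, with eigenvalues $\lambda_1\le\dots\le\lambda_k$. Let $\mathcal Q$ be a subspace of dimension at least $k$ that is orthogonal to $Sv_1,\dots,Sv_\ell$. Suppose that the angles from $\mathcal V$ to $\mathcal Q$ satisfy $(1+\kappa)\sin^2\theta_1<1$.*

*Then $\mathcal Q$ has at least $k$ positive Ritz values, even if $Q^*SQ$ is singular. The $k$ smallest of them satisfy $\tilde\lambda_i\ge\lambda_i$ and (5.4). Moreover, for every $\mathcal I\subset\{1,\dots,k\}$,*

$$
\sum_{i\in\mathcal I}\frac{\tilde\lambda_i-\lambda_i}{\lambda_i}\le\sum_{j=1}^{|\mathcal I|}\frac{(1+\kappa)\sin^2\theta_j}{1-(1+\kappa)\sin^2\theta_j}. \tag{5.8}
$$

*Proof.* Theorem 5.3 applies to $\mathcal X=\Pi_{\mathcal Q}\mathcal V$, with the same angles. Each $Sv_j$ is a nonzero multiple of $Mv_j$. Hence $\mathcal Q$ lies in the span of $v_{\ell+1},\dots,v_m$ and the negative eigenvectors. By (2.2),

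$$
0<\eta_i(\mathcal X)\le\eta_i(\mathcal Q)\le1/\lambda_i\qquad(1\le i\le k).
$$

Thus $\tilde\lambda_i$ lies between $\lambda_i$ and the $i$th Ritz value of $\mathcal X$, and (5.4) follows.

Inequality (5.4) is a weak majorization, and increasing convex functions preserve weak majorization [3, Chapter II]. Applying $t\mapsto e^t-1$ gives (5.8). ∎

For a single index, Corollary 5.4 gives $0\le1-\lambda_i/\tilde\lambda_i\le(1+\kappa)\sin^2\theta_1$. This replaces the constant $(1+\lambda_i/\lambda_1)\kappa$ of (1.4) by $1+\kappa$.

### 5.4. Invariant subspaces with both signs

Structure-preserving solvers approximate positive eigenvalues together with their negative partners. The largest-angle bound remains valid for such subspaces, and it excludes breakdown.

**Theorem 5.5.** *Let $\mathcal V$ be any invariant subspace of $H$, with eigenvalues $\lambda_1\le\dots\le\lambda_k$. Let $\mathcal X$ be a $k$-dimensional subspace whose largest angle with $\mathcal V$ satisfies $(1+\kappa)\sin^2\theta_1<1$. Then the projection on $\mathcal X$ does not break down, and its Ritz values $\tilde\lambda_1\le\dots\le\tilde\lambda_k$ satisfy*

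$$
\Big|1-\frac{\lambda_i}{\tilde\lambda_i}\Big|\le(1+\kappa)\sin^2\theta_1\qquad(1\le i\le k). \tag{5.9}
$$

*Proof.* Put $\varepsilon=\varepsilon_1$. Split $\mathcal V=\mathcal V_+\oplus\mathcal V_-$ according to the signs of the eigenvalues, with dimensions $k_\pm$. It suffices to show that

$$
(1-\varepsilon)\,\eta_i(\mathcal V)\le\eta_i(\mathcal X)\le(1+\varepsilon)\,\eta_i(\mathcal V)\qquad(1\le i\le k_+). \tag{5.10}
$$

Indeed, the same statement for $(-H,-S)$ treats $k_-$ negative values, and the two statements together account for all $k$ values $\eta_i(\mathcal X)$.

For the lower bound in (5.10), apply Theorem 5.3 to $\mathcal V_+$ and $\Pi_{\mathcal X}\mathcal V_+$. Their angles are at most $\theta_1$. Since $\Pi_{\mathcal X}\mathcal V_+\subset\mathcal X$, the bound follows from (2.2).

For the upper bound, choose $U$ in Lemma 3.2 so that $k$ of its columns span $\mathcal V$. Write $y\in\mathcal X$ as $y=z+w$, with $z\in\mathcal V$ and $w$ in the span of the other columns. This splitting of $\mathbb C^n$ is orthogonal for $M$, $S$ and $W$. The vector $e=y-\Pi_{\mathcal V}y$ differs from $w$ by an element of $\mathcal V$. Lemma 3.2 therefore gives

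$$
w^*(W\pm S)w\le e^*(W\pm S)e\le\tau\sin^2\theta_1\,\|y\|_2^2\le\varepsilon\,(z^*Wz+w^*Ww).
$$

If $z=0$, adding the two inequalities gives $w=0$. So $y\mapsto z$ is injective on $\mathcal X$. The inequality with the plus sign gives $w^*Sw\le\varepsilon\,z^*Wz$. Hence

$$
y^*Sy\le z^*(S+\varepsilon W)z,\qquad y^*My\ge z^*Mz .
$$

Fix $i\le k_+$, so that $\eta_i(\mathcal X)>0$. Take an $i$-dimensional subspace of $\mathcal X$ on which $y^*Sy\ge\eta_i(\mathcal X)\,y^*My$. Its image under $y\mapsto z$ is an $i$-dimensional subspace of $\mathcal V$ on which

$$
z^*(S+\varepsilon W)z\ge\eta_i(\mathcal X)\,z^*Mz .
$$

On $\mathcal V$, the eigenvalues of the form $S+\varepsilon W$ relative to $M$ are $1/\lambda_j+\varepsilon/|\lambda_j|$. The $i$th largest of these is $(1+\varepsilon)\eta_i(\mathcal V)$. Courant–Fischer completes the proof of (5.10). ∎

## 6. Extremal Hamiltonians

We now show that equality occurs within the class (1.1), for search spaces with the symmetry imposed in [4]. Let $K=\begin{bmatrix}0&I\\I&0\end{bmatrix}$. The normalization $\alpha\beta=1$ is not used in this section.

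### 6.1. Attainment of the bounds

**Theorem 6.1.** *Let $\kappa\ge1$, and let $\theta_1\ge\dots\ge\theta_k$ be angles in $[0,\pi/2]$ with $\varepsilon_1\le1$. There exist a real definite Hamiltonian (1.1) of size $4k$ with condition number $\kappa$, an invariant subspace $\mathcal V$ for its $k$ smallest positive eigenvalues, and a $k$-dimensional subspace $\mathcal X$ with the following properties.*

1. *The angles from $\mathcal V$ to $\mathcal X$, and from $\mathcal V$ to $\mathcal Q:=\mathcal X\oplus K\overline{\mathcal X}$, are $\theta_1,\dots,\theta_k$.*
2. *If $\varepsilon_1<1$, the positive Ritz values of both $\mathcal X$ and $\mathcal Q$ satisfy*
$$
\frac{\lambda_{k+1-j}}{\tilde\lambda_{k+1-j}}=1-(1+\kappa)\sin^2\theta_j\qquad(1\le j\le k).
$$
3. *If $\varepsilon_1=1$, the projection breaks down on both $\mathcal X$ and $\mathcal Q$.*

*Proof.* Consider first one angle $\theta$. Put $c=\cos\theta$, $s=\sin\theta$ and $\varepsilon=(1+\kappa)s^2$. Define $\lambda(\theta)=(c^2+\kappa^2s^2)^{1/2}$ and

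$$
M_0=\begin{bmatrix}1&0\\0&\kappa\end{bmatrix},\qquad S_0=\frac1{\lambda(\theta)}\begin{bmatrix}c^2-\kappa s^2&(1+\kappa)cs\\(1+\kappa)cs&\kappa s^2-c^2\end{bmatrix},\qquad v_0=\begin{bmatrix}c\\s\end{bmatrix},\qquad x_0=\begin{bmatrix}1\\0\end{bmatrix}.
$$

Direct multiplication gives

$$
S_0^2=I,\qquad M_0v_0=\lambda(\theta)S_0v_0,\qquad x_0^TM_0x_0=1,\qquad x_0^TS_0x_0=\frac{1-\varepsilon}{\lambda(\theta)}.
$$

As $S_0$ is symmetric with trace zero, there is a real orthogonal $O$ with $O^TS_0O=\operatorname{diag}(1,-1)$. Write $O^TM_0O=\begin{bmatrix}a&b\\b&d\end{bmatrix}$, and take in (1.1)

$$
A=\begin{bmatrix}a&0\\0&d\end{bmatrix},\qquad B=\begin{bmatrix}0&b\\b&0\end{bmatrix}.
$$

The pair $(M,S)$ then splits over the coordinate planes $(1,4)$ and $(3,2)$, which $K$ exchanges. On the first plane it is orthogonally similar to $(M_0,S_0)$, and on the second to $(M_0,-S_0)$. Hence $M\succ0$ has condition number $\kappa$.

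Since $\det(S_0M_0)=-\kappa$, the eigenvalues of $H$ are $\pm\lambda(\theta)$ and $\pm\kappa/\lambda(\theta)$. Furthermore, $\lambda(\theta)^2=1+(\kappa-1)\varepsilon\le\kappa$, so

$$
\lambda(\theta)\le\sqrt\kappa\le\kappa/\lambda(\theta). \tag{6.1}
$$

Let $v$ and $x$ be $O^Tv_0$ and $O^Tx_0$, embedded in the first plane. They make the angle $\theta$, and both are orthogonal to $Kx$.

Now take the direct sums of the blocks $A$, and of the blocks $B$, constructed for $\theta_1,\dots,\theta_k$. Let $\mathcal V$ and $\mathcal X$ be the spans of the resulting vectors $v_j$ and $x_j$. By (6.1), $\mathcal V$ belongs to the $k$ smallest positive eigenvalues. Property 1 holds because different blocks are orthogonal.

In the orthonormal basis $Q=[x_1,\dots,x_k,Kx_1,\dots,Kx_k]$, we have

$$
Q^*MQ=I,\qquad Q^*SQ=\begin{bmatrix}D&0\\0&-D\end{bmatrix},\qquad D=\operatorname{diag}\Big(\frac{1-\varepsilon_j}{\lambda(\theta_j)}\Big).
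$$

This proves property 3. If $\varepsilon_1<1$, the positive Ritz values are $\lambda(\theta_j)/(1-\varepsilon_j)$. Both this quantity and $\lambda(\theta_j)$ are nondecreasing functions of $\theta_j$. The two lists are therefore ordered in the same way, which proves property 2. ∎

Taking $\mathcal I=\{k-r+1,\dots,k\}$ gives equality in (5.4) and (5.8), simultaneously for all $r$. The pair $\mathcal V\oplus K\overline{\mathcal V}$, $\mathcal Q$ gives equality in (5.9) for the largest Ritz value. Each pair $v_j,x_j$ gives equality in the upper bound of (5.1).

### 6.2. Comparison with the earlier estimate

The same family measures the gain over (1.3). Take $k=1$ and let $\theta\to0$. Then $H$ tends to $\operatorname{diag}(1,\kappa,-1,-\kappa)$, and $(\tilde\lambda-\lambda)/\sin^2\theta$ tends to $1+\kappa$. The constant in (1.3) tends to $\sqrt\kappa\,(1+\kappa)$. It is thus too large by the factor $\sqrt\kappa$, even though $|\lambda_{\min}(Q^*SQ)|\to1$.

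Next take $k=2$, fix $0<\theta_2<\theta_*$, and let $\theta_1$ increase to $\theta_*$. The smallest positive eigenvalue, its Ritz value and the angle of its Ritz vector do not change, and (5.1) remains an equality. The constant in (1.3) tends to infinity.

## 7. Conclusion

For a definite pseudo-hermitian Hamiltonian, the relative error of an oblique Ritz value is quadratic in the Euclidean angle of its Ritz vector. The optimal constant is $1+\operatorname{cond}(H)$, and the conditioning of $Q^*SQ$ plays no role. Below the exact breakdown threshold $\tan\theta_1=\operatorname{cond}(H)^{-1/2}$, the same constant governs every invariant subspace and every search space of equal dimension.

For eigenvalues of one sign, the bound strengthens to a majorization that is attained for every admissible list of angles. It also covers the larger search spaces that ChASE uses for the smallest positive eigenvalues. For targets of both signs we have proved only the largest-angle bound. All results assume exact arithmetic and, where vectors are locked, exact locked eigenvectors.
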